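# ON THE NUMBER OF LABELS NEEDED TO OVERTURN A PREDICTION OF UNCERTAINTY SAMPLING ON HIGH-DIMENSIONAL GAUSSIAN MIXTURE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In active learning a label acts twice: it enters the training loss, and it affects which labels are requested later. We determine the size of the second effect for uncertainty sampling on a stream of $p$-dimensional Gaussian mixture data, with a label budget proportional to $p$. After a fixed number $T$ of query steps, the smallest number of labels whose reversal overturns a typical prediction is of order $(p\ln p)^{1/(2^T+1)}/\ln p$. The exponent is $1/2$ for passive learning and then falls to $1/3,1/5,1/9,\dots$ When $T$ exceeds $\log_2(\ln p/\ln\ln p)$ by a fixed amount, almost every prediction can be overturned by a single label, and this threshold is exact to within one step. When $T$ exceeds $\log_2\ln p$ by a constant factor, reversing any one initial label changes a constant fraction of the queries and of the predictions. The results cover adaptive square losses and the logistic loss, with hard or soft query windows.

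**Index Terms**— Active learning, uncertainty sampling, algorithmic stability, label sensitivity, high-dimensional asymptotics

## 1. INTRODUCTION

Labels are costly, and they are occasionally wrong. Uncertainty sampling [1] addresses the cost by repeatedly training a classifier and requesting labels only for observations on which it has little confidence. A wrong answer then influences all the later requests. It is therefore natural to ask how many individual answers a prediction of the final classifier rests on.

We study this question in the framework of Mai, Avestimehr, Ortega and Soltanolkotabi [2]. They characterized the test error of streaming uncertainty sampling on Gaussian mixtures when the numbers of labels and features are comparable. They point to instability as a main weakness of the method, in the sense that its advantage over passive learning depends on the task and the hyperparameters. Later high-dimensional analyses treat failures of margin-based selection [3], selection by a surrogate model [4], two successive fits on one pool [5] and query schedules for online gradient descent [6]. These works describe the error of one run. Mussmann and Liang [7] showed that different seed sets can lead to different local minima of the zero-one loss. The sensitivity found here needs only one changed label, and it occurs in a model without spurious local minima.

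For passive learning, the effect of a few training points is measured by algorithmic stability [8] and by influence functions [9]. The latter are also used to search for small subsets whose removal or relabeling reverses a conclusion [10, 11]. Concentration of measure gives a general attack that replaces about $\sqrt n$ of $n$ independent training examples [12]. To our knowledge, the corresponding rates for uncertainty sampling have not been determined.

We show that each query step takes the square root of a perturbation. Square-root amplification by thresholding is known in networks of binary neurons [13], and was used in [14] to prove noise sensitivity of deep sign networks whose layers have independent weights. Uncertainty sampling has no such independence. Every classifier is an implicit function of all earlier samples, and two runs reach the end of a batch at different places in the stream. The main work is to show that retraining never cancels the accumulated difference, uniformly over a large family of perturbations.

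Section 3 gives the size of the perturbation and the number of labels needed to overturn a prediction. Section 4 draws consequences for the number of query steps and for sensitivity audits. Complete proofs are in the Appendix.

## 2. PROBLEM SETUP

The learner reads a stream of independent triples $(\mathbf x_j,y_j,\epsilon_j)$, $j\ge1$, with

$$y_j\sim\mathrm{Unif}\{-1,1\},\qquad \mathbf x_j\sim\mathcal N(y_j\boldsymbol\mu,\boldsymbol\Sigma).\tag{1}$$

Here $\boldsymbol\Sigma\in\mathbb R^{p\times p}$ is positive definite and $u=\boldsymbol\mu^{\mathsf T}\boldsymbol\Sigma^{-1}\boldsymbol\mu$ is bounded. The tolerance $\epsilon_j$ is independent of $(\mathbf x_j,y_j)$ and has a fixed law on $(0,\infty)$.

Observation $j$ *passes the test* of $\mathbf w$ if $|\mathbf w^{\mathsf T}\mathbf x_j|<\epsilon_j$. A constant tolerance gives the window $(-\epsilon,\epsilon)$ of [2]. A random tolerance gives a query probability that decreases gradually with the confidence. We write $\|\mathbf w\|_{\boldsymbol\Sigma}^2=\mathbf w^{\mathsf T}\boldsymbol\Sigma\mathbf w$ and $[m]=\{1,\dots,m\}$.

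Algorithm 1 is the procedure of [2], with a set $I$ of answers reversed.

> **Algorithm 1** Uncertainty Sampling with Reversed Answers
>
> **Input:** batch sizes $n_0,\dots,n_T$ with sum $n$, losses $\ell_{tq}$ for $q\le t$, and a set $I\subset[n]$. If the $i$-th request concerns position $j$ of the stream, the recorded label is $\tilde y_j=-y_j$ when $i\in I$, and $\tilde y_j=y_j$ otherwise.
>
> **For** $t=0,\dots,T$:
> 1. Request the labels of a set $S_t$ and put $\sigma_t=\max S_t$. Here $S_0=[n_0]$, and for $t\ge1$ the set $S_t$ consists of the first $n_t$ positions after $\sigma_{t-1}$ that pass the test of $\mathbf w_{t-1}$.
> 2. Let $\mathbf w_t$ minimize $F_t(\mathbf w)=\sum_{q\le t}\sum_{j\in S_q}\ell_{tq}(\tilde y_j\mathbf w^{\mathsf T}\mathbf x_j)$, with $\mathbf w_t=\mathbf 0$ if there is no unique minimizer.
>
> **Output:** the classifier $\mathbf w^I=\mathbf w_T$ and the labelled set $S^I=S_0\cup\dots\cup S_T$.

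All runs use the same stream, including the tolerances. They differ only through $I$. Passive learning is the case $T=0$.

**Assumption 1** (High-dimensional regime)**.** *As $p\to\infty$, $n_0/p\to\alpha_0\in(1,\infty)$, and $cp/T\le n_t\le Cp/T$ for $1\le t\le T$.*

The number $T$ may depend on $p$, so retraining after every query is included.

**Assumption 2** (Losses and well-posedness)**.** *The losses are nonnegative and twice continuously differentiable, and $\ell_{t0}=\ell_{00}$. There is a fixed positive nonincreasing function $h$ such that any two losses $\ell,\tilde\ell$ of the family, possibly equal, satisfy for all $z$*

$$\ell(0)\le C,\qquad h(|z|)\le\ell''(z)\le C,\qquad c\le-\ell'(z)-\tilde\ell'(-z)\le C.\tag{2}$$

*Moreover, with probability tending to one,*

$$\sum_{j\le n_0}\ell_{00}(y_j\mathbf w^{\mathsf T}\mathbf x_j)\ge cp\|\mathbf w\|_{\boldsymbol\Sigma}-Cp\quad\text{for all }\mathbf w.\tag{3}$$

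The adaptive square losses $(\lambda_q-z)^2$, with $c\le\lambda_q\le C$, satisfy the assumption for every $\alpha_0>1$. Indeed $(\lambda-z)^2\ge z^2/2-\lambda^2$, and the smallest eigenvalue of the whitened initial Gram matrix is of order $p$.

The logistic loss satisfies (2). It satisfies (3) once $\alpha_0$ exceeds a constant depending on the bound on $u$. To see this, bound the loss below by $\max(-z,0)$. On $\|\mathbf w\|_{\boldsymbol\Sigma}=1$, the mean of this function of the margin is bounded away from zero. By symmetrization, contraction and Gaussian concentration [15], its empirical mean is uniformly within $O(\sqrt{p/n_0})$ of that mean.

From now on, $c$ and $C$ denote positive constants that depend only on the constants above, $h$, $\alpha_0$, the bound on $u$ and the law of the tolerance. They never depend on $p$, $T$ or $I$.

## 3. MAIN RESULTS

### 3.1. Scale of the Perturbation

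The following calculation motivates the relevant scale. Changing $m$ training points should move the classifier by about $\sqrt{m/p}$. Two classifiers at distance $d$ should disagree on about $n_td$ of the next $n_t$ queries. This suggests that the distance between two runs evolves as

$$d_t^2\approx d_{t-1}^2+d_{t-1}/T,\qquad d_0=\sqrt{k/p},$$

where $k$ is the number of reversed labels. Under this recursion the exponent of $k/p$ is halved at each step until $d_t$ reaches $1/T$, after which the growth is linear. Accordingly, for integers $1\le k\le\sqrt p$, we define

$$L_k=\log_2\ln\frac pk,\qquad \psi_T(k)=\frac{(k/p)^{2^{-T-1}}+(T-L_k)_+}{T+1}.\tag{4}$$

### 3.2. Sharp Sensitivity

Our first result confirms this scale, simultaneously over all choices of the reversed labels.

**Theorem 1** (Propagation of Reversed Labels)**.** *Let Assumptions 1 and 2 hold. With probability tending to one, the following statements hold for all $1\le k\le\sqrt p$.*

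*(a) If $T\le L_k$, every $I\subset[n]$ with $|I|\le k$ satisfies*

$$\|\mathbf w^I-\mathbf w^\emptyset\|_{\boldsymbol\Sigma}\le C\psi_T(k),\qquad |S^I\setminus S^\emptyset|\le Cp\,\psi_T(k)^2.$$

*(b) For any $T$, all $I,J\subset[n_0]$ with $\max(|I|,|J|)\le k\le|I\triangle J|$ satisfy*

$$\|\mathbf w^I-\mathbf w^J\|_{\boldsymbol\Sigma}\ge c\,\psi_T(k).$$

*If $T\ge1$, then also $|S^I\setminus S^J|\ge cp\,\psi_T(k)^2$, and the two classifiers disagree on a new observation with probability at least $c\,\psi_T(k)$.*

The classifiers have bounded norm, so the bounds in (a) also hold when $T\ge(1+\beta)L_k$, with a constant depending on $\beta>0$. In the remaining range, where $T/L_k$ tends to one from above, we prove only the lower bound. This does not affect the next theorem.

For a new observation $\mathbf x$ drawn from (1), define

$$\kappa(\mathbf x)=\min\big\{|I|:\ I\subset[n],\ \operatorname{sign}(\mathbf x^{\mathsf T}\mathbf w^I)\ne\operatorname{sign}(\mathbf x^{\mathsf T}\mathbf w^\emptyset)\big\}.\tag{5}$$

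Let $\kappa_0(\mathbf x)\ge\kappa(\mathbf x)$ be the same minimum over $I\subset[n_0]$.

**Theorem 2** (Labels Needed to Overturn a Prediction)**.** *Let Assumptions 1 and 2 hold, let $1\le k=k(p)\le\sqrt p$, and put $\Gamma=\psi_T(k)\sqrt{k\ln p}$. Then*

$$\Gamma\to0\ \Longrightarrow\ \mathbb P(\kappa(\mathbf x)\le k)\to0,\qquad\quad \Gamma\to\infty\ \Longrightarrow\ \mathbb P(\kappa_0(\mathbf x)\le k)\to1.$$

The second statement applies even to confident predictions. Its proof shows that suitable choices of $I$ drive the score of $\mathbf x$ above $c\Gamma$ and below $-c\Gamma$.

## 4. CONSEQUENCES

### 4.1. Fixed Number of Query Steps

For fixed $T$, $\Gamma^2$ is of order $k(k/p)^{2^{-T}}\ln p$. Setting this equal to one in Theorem 2 gives the exact order of $\kappa$.

**Corollary 1** (Rate for Fixed $T$)**.** *Under Assumptions 1 and 2, for fixed $T\ge0$, the ratios of $\kappa(\mathbf x)$ and $\kappa_0(\mathbf x)$ to*

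$$\frac{(p\ln p)^{1/(2^T+1)}}{\ln p}$$

*are bounded away from zero and infinity in probability.*

The first few orders are as follows.

| Query steps $T$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Displacement caused by one initial label | $p^{-1/2}$ | $p^{-1/4}$ | $p^{-1/8}$ | $p^{-1/16}$ |
| Queries changed by one initial label | $0$ | $p^{1/2}$ | $p^{3/4}$ | $p^{7/8}$ |
| $\kappa(\mathbf x)$, up to logarithms | $p^{1/2}$ | $p^{1/3}$ | $p^{1/5}$ | $p^{1/9}$ |

The second row is the number of new labels one must buy in order to correct one initial mistake and replay the algorithm.

In [2], a sufficiently large $\alpha_0$ and a tuned adaptive square loss secure a gain in accuracy for one query step. Neither choice changes the exponents above within our assumptions, and neither does softening the window.

### 4.2. Thresholds for a Single Label

When $T$ grows, there is one transition for the best-chosen label and a slightly later one for an arbitrary initial label.

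**Corollary 2** (Single-Label Transitions)**.** *Let Assumptions 1 and 2 hold and fix $\beta\in(0,1)$.*

*(i) The probability $\mathbb P(\kappa(\mathbf x)=1)$ tends to zero if $2^T\le(1-\beta)\ln p/\ln\ln p$. It tends to one if $2^T\ge(1+\beta)\ln p/\ln\ln p$.*

*(ii) If $T\le\log_2\ln p$, then with high probability each single label changes a vanishing fraction of the queries and predictions. If $T\ge(1+\beta)\log_2\ln p$, then with high probability each initial label changes a fraction at least $c\beta$ of both.*

For $\beta<1/3$, the two conditions in (i) leave out at most one integer $T$. Any schedule with a constant batch size, such as the one simulated in [2], lies asymptotically beyond both thresholds.

### 4.3. Audits of a Fixed Training Set

Sensitivity is commonly assessed by keeping the labelled set fixed, changing some labels and refitting, exactly or through an influence approximation [9, 10, 11]. Let $\kappa_{\rm fix}(\mathbf x)$ be the analogue of (5) in which the batches of the unperturbed run are kept and only the final fit is recomputed.

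**Corollary 3** (Sensitivity with Frozen Queries)**.** *Under Assumptions 1 and 2, for any $T=T(p)$ and any $k=o(\sqrt{p/\ln p})$, we have $\mathbb P(\kappa_{\rm fix}(\mathbf x)\le k)\to0$.*

An exact audit of the training set can therefore certify a prediction against $p^{0.49}$ wrong labels, although one wrong label given during collection would have overturned it.

## 5. CONCLUSION

We determined how the dependence of uncertainty sampling on individual labels grows with the number of query steps. The exponent governing the number of labels behind a prediction falls from $1/2$ to $1/(2^T+1)$. About $\log_2\ln p$ steps make the procedure sensitive to each initial answer.

The results give asymptotic orders and leave the leading constants open. They concern individual predictions and do not assert that the perturbed classifier has a larger test error. The set $I$ in (5) is chosen with knowledge of the whole stream, and what can be achieved without seeing future observations remains to be studied.

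## APPENDIX: PROOFS

Algorithm 1 commutes with invertible linear changes of the features, so we take $\boldsymbol\Sigma=\mathbf I_p$. We use the following standard facts [15, 16].

- **(F1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+v$ of $\sqrt a$, except with probability $2e^{-v^2/2}$.
- **(F2)** A Gaussian vector in $\mathbb R^d$ with any mean and covariance $v^2\mathbf I_d$ has norm at most $\gamma v\sqrt d$ with probability at most $(\gamma\sqrt e)^d$.
- **(F3)** Adapted indicators $\xi_j$ with conditional means $\pi_j$ satisfy $\mathbb P(\sum\pi_j\ge a,\ \sum\xi_j\le a/2)\le e^{-a/8}$.
- **(F4)** Independent variables with $\mathbb E e^{cY_j}\le1+\beta_j$ satisfy $\mathbb P(c\sum Y_j\ge\sum\beta_j+s)\le e^{-s}$.
- **(F5)** Let $\mathbf g$ be standard Gaussian and $Z=\max_{i\le m}\mathbf g^{\mathsf T}\mathbf v_i$, where $\|\mathbf v_i\|\le b$. Then $\mathbb EZ\le b\sqrt{2\ln m}$ and $\operatorname{Var}Z\le b^2$. If the $\mathbf v_i$ are pairwise at distance at least $a$, Sudakov's inequality gives $\mathbb EZ\ge ca\sqrt{\ln m}$.

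### A. Uniform Estimates

Let $N\ge n$ be a large constant multiple of $p$. A *design* is a deterministic pair $(S,I)$ such that $[n_0]\subset S\subset[N]$, $|S|=n_0+\dots+n_t$ for some $t\le T$, $I\subset[n]$ and $|I|\le\sqrt p$. Splitting $S$ into consecutive batches defines a risk $F$ as in Algorithm 1. This risk depends only on the observations in $S$. There are at most $4^N$ designs.

**Lemma 1** (Regularity)**.** *There are constants $0<r<R$ and an event $\Omega$, of probability tending to one, on which the following hold.*

1. *Every run with $|I|\le\sqrt p$ ends by position $N$, so all its risks come from designs.*
2. *For every $\boldsymbol\nu\in\mathbb R^N$, $\|\sum_j\nu_j\mathbf x_j\|\le C\sqrt p\|\boldsymbol\nu\|$. If $\boldsymbol\nu$ has at most $cp$ nonzero entries, this norm is at least $\sqrt p\|\boldsymbol\nu\|/4$.*
3. *Every design risk has a $Cp$-Lipschitz gradient and a unique minimizer $\mathbf w$, with $r\le\|\mathbf w\|\le R$ and $F(\mathbf w)\le F(\mathbf 0)-cp$.*
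4. *The initial risk with the true labels is $cp$-strongly convex on the ball of radius $R$.*

*Proof.* For any fixed ratio $N/p$, item 2 follows from (F1) and a union bound over supports. The means contribute at most $\sqrt{um}$ to the operator norm of $m$ columns. The Lipschitz bound follows from item 2 and (2).

For a fixed set of $m$ points, $\sum\mathbf x_j\mathbf x_j^{\mathsf T}$ dominates the centered scatter matrix of the vectors $y_j\mathbf x_j$, which is Wishart with $m-1$ degrees of freedom. Since $\alpha_0>1$, (F1) and a union bound give a constant $\theta>0$ such that the initial Gram matrix remains at least $cp\mathbf I_p$ after deleting any $\theta p$ points. In particular all risks are strictly convex. On any fixed ball, item 2 shows that at most $\theta p$ scores exceed a suitable constant in absolute value. With (2), this proves item 4.

By (2), $|\ell(z)-\ell(-z)|\le C|z|$. Reversing at most $\sqrt p$ labels therefore changes the left side of (3) by at most $Cp^{3/4}\|\mathbf w\|$. The other terms of a risk are nonnegative, and $F(\mathbf 0)\le Cp$. Hence all minimizers exist and have norm at most a constant $R$. This holds on an event determined by the initial sample, and $R$ does not depend on $N$.

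On that event, each later observation passes the current test with conditional probability at least $c$. For $N/p$ large, (F3) shows that a given run ends by $N$ except with probability $e^{-p}$. There are $e^{o(p)}$ sets $I$, which proves item 1.

Finally, (2) gives $|\ell'(0)|\ge c$. For a fixed design and given the labels, $\nabla F(\mathbf 0)$ is Gaussian with covariance $v^2\mathbf I_p$, where $v^2\ge cp$. Taking $\gamma$ small in (F2) yields $\|\nabla F(\mathbf 0)\|\ge cp$ for all $4^N$ designs. The Lipschitz bound then gives $\|\mathbf w\|\ge r$, and one gradient step from $\mathbf 0$ gives $F(\mathbf w)\le F(\mathbf 0)-cp$. ∎

A vector with norm in $[r,R]$ has a test that is passed, and failed, with probability at least $c$. The next lemma compares two tests. Put $\delta(\mathbf w,\bar{\mathbf w})=\min_\pm\|\mathbf w\pm\bar{\mathbf w}\|$.

**Lemma 2** (Disagreement of Two Tests)**.** *Let $\mathbf w,\bar{\mathbf w}$ have norms in $[r,R]$, let $\delta=\delta(\mathbf w,\bar{\mathbf w})$, and let $\mathcal D$ be the event that a new observation passes exactly one of their tests. For $\|\mathbf v\|\le R+\sqrt u$,*

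$$\mathbb P(\mathcal D)\ge c\delta,\qquad \mathbb E\big[e^{c(\mathbf v^{\mathsf T}\mathbf x)^2}\mathbb 1_{\mathcal D}\big]\le C\delta.$$

*Proof.* Let $\mathbf z$ be the projection of $\mathbf x$ on a three-dimensional space containing the three vectors. For small $c$, its density multiplied by $e^{c(\mathbf v^{\mathsf T}\mathbf z)^2}$ is at most $Ce^{-\|\mathbf z\|^2/4}$. On $\mathcal D$ we have $\big||\mathbf w^{\mathsf T}\mathbf z|-\epsilon\big|\le\delta\|\mathbf z\|$. Within the ball of radius $m$, this region has volume at most $C\delta m^3$, uniformly in $\epsilon$. Summing over unit shells proves the upper bound.

For the lower bound, we may assume $\|\bar{\mathbf w}\|\ge\|\mathbf w\|=\rho$ and $\mathbf w^{\mathsf T}\bar{\mathbf w}\ge0$. In suitable planar coordinates, $\mathbf w=(\rho,0)$ and $\bar{\mathbf w}=(\rho+a_1,a_2)$, with $a_2\ge0$ and $a_1^2+a_2^2=\delta^2$. Since $\rho+a_1+a_2\ge\|\bar{\mathbf w}\|\ge\rho$, we have $a_1\ge-a_2$, and hence $a_1+2a_2\ge\delta/\sqrt2$.

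Restrict $\epsilon$ to a compact subinterval of $(0,\infty)$ of positive probability, and consider the rectangle

$$\epsilon/\rho-c\delta<z_1<\epsilon/\rho,\qquad 2\epsilon/\rho\le z_2\le3\epsilon/\rho.$$

For small $c$, its points satisfy $0<\mathbf w^{\mathsf T}\mathbf z<\epsilon$ and $\bar{\mathbf w}^{\mathsf T}\mathbf z\ge\epsilon+(a_1+2a_2)\epsilon/\rho-cR\delta\ge\epsilon$. Its area is of order $\delta$, and the density is bounded below on it. ∎

The next lemma rules out cancellation. Its probability bound is strong enough to cover all pairs of designs, however they were selected.

**Lemma 3** (Separation of Two Fits)**.** *With probability tending to one, the following holds for all designs $(S,I)$ and $(\bar S,J)$ with $I,J\subset[n_0]$. If their minimizers are $\mathbf w$ and $\bar{\mathbf w}$, and*

$$M=\min_\pm\#\{j\in\bar S\setminus S:\ \pm y_j\mathbf w^{\mathsf T}\mathbf x_j\le0\},$$

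*then $\sin\angle(\mathbf w,\bar{\mathbf w})\ge c\sqrt{M/p}$.*

*Proof.* Fix the designs and $\lambda\in p^{-1}\mathbb Z$ with $|\lambda|\le R/r+1$. Condition on the observations in $S$, on all labels, and on the scores $\mathbf w^{\mathsf T}\mathbf x_j$ for $j\in\bar S\setminus S$. We may assume $\mathbf w\ne\mathbf 0$ and $M\ge1$.

Let $\bar F$ be the second risk. Then $\nabla\bar F(\lambda\mathbf w)$ is a known vector plus $\sum_{j\in\bar S\setminus S}\nu_j\mathbf x_j$, with known coefficients. Each loss satisfies $\ell'(z)\le\ell'(0)\le-c$ for $z\le0$, so $\sum\nu_j^2\ge cM$. The components of these $\mathbf x_j$ orthogonal to $\mathbf w$ remain independent Gaussians with identity covariance. By (F2),

$$\mathbb P\big(\|\nabla\bar F(\lambda\mathbf w)\|\le\gamma\sqrt{pM}\big)\le(C\gamma)^{p-1}.$$

For a small constant $\gamma$, this survives a union bound over the $Cp\,16^N$ choices.

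On $\Omega$, the projection of $\bar{\mathbf w}$ on $\mathbb R\mathbf w$ has a coefficient of size at most $R/r$. Taking the nearest grid point $\lambda$ and using $\nabla\bar F(\bar{\mathbf w})=\mathbf 0$, we obtain

$$\gamma\sqrt{pM}\le Cp\|\lambda\mathbf w-\bar{\mathbf w}\|\le CpR\big(\sin\angle(\mathbf w,\bar{\mathbf w})+1/p\big).$$

This proves the lemma for large $p$. ∎

We include the event of Lemma 3 in $\Omega$.

In Sections B and C we fix $k$ and two runs, mark the second run by bars, and put

$$\eta=k/p,\qquad L=L_k,\qquad s=\sqrt{kp}/\ln p\ \ge\ kp^{1/4}/\ln p.$$

An event is *negligible* if its intersection with $\Omega$ has probability at most $p^Ce^{-cs}$. There are at most $(n+1)^{2k}$ pairs of runs for each $k$. Negligible events can therefore be excluded for all pairs and all $k$ at once.

We never condition on $\Omega$. Each conditional estimate below is applied on the event that the classifiers involved have norms in $[r,R]$. That event is known at the time of conditioning and contains $\Omega$.

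### B. Proof of Theorem 1(b)

A *conflict* is a position up to $\min(\sigma_T,\bar\sigma_T)$ that is labelled by exactly one of the two runs.

**Lemma 4** (Conflicts Separate All Later Classifiers)**.** *Let $m\ge1$ be an integer. On $\Omega$, outside an event of probability $Cpe^{-cm}$, the following holds for all $t,\bar t$. If at least $m$ conflicts occur by position $\min(\sigma_t,\bar\sigma_{\bar t})$, then*

$$\sin\angle(\mathbf w_t,\bar{\mathbf w}_{\bar t})\ge c\sqrt{m/p}.$$

*Proof.* Call position $j$ *central* if $|\boldsymbol\mu^{\mathsf T}\mathbf x_j|\le C_0$. By Lemma 2, for large $C_0$, a conflict is central with probability at least $1/2$ given the past and given that it occurs. Apply (F3) along successive conflicts. Except with probability $e^{-cm}$, if there are $m$ conflicts then at least $m/4$ of the first $m$ are central. One of the runs labels at least $m/8$ of these. By symmetry and a union bound, it suffices to treat the case where this is the barred run.

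Condition on all features and tolerances, and on all labels requested by the unbarred run. This determines that entire run. The remaining labels are still independent, with

$$\mathbb P(y_j=\pm1\mid\mathbf x_j)=\big(1+e^{\mp2\boldsymbol\mu^{\mathsf T}\mathbf x_j}\big)^{-1}.$$

At central positions both probabilities are at least $c$.

Consider the first $\lceil m/8\rceil$ central positions labelled by the barred run and never by the other. Each is chosen before its label is revealed. For fixed $t$ and a fixed sign, (F3) bounds by $e^{-cm}$ the probability that these positions exist and fewer than $cm$ of them satisfy $\pm y_j\mathbf w_t^{\mathsf T}\mathbf x_j\le0$. Take a union bound over both signs and the at most $Cp$ values of $t$.

Under the hypothesis of the lemma, all these positions belong to the training set of $\bar{\mathbf w}_{\bar t}$. Lemma 3 therefore applies with $M\ge cm$. ∎

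**Initial separation.** Let $\mathbf w,\bar{\mathbf w}$ be iterates of the two runs, with risks $F,\bar F$, each trained on the initial sample and $O(p/\ln p)$ further points. We claim that on $\Omega$,

$$\delta(\mathbf w,\bar{\mathbf w})\ge c\sqrt\eta.\tag{6}$$

Since $\ell_{t0}=\ell_{00}$, the vector $\nabla\bar F(\mathbf w)=\nabla(\bar F-F)(\mathbf w)$ is a combination of $o(p)$ feature vectors. By (2), its coefficients on $I\triangle J$ have size at least $c$. Lemma 1 gives

$$Cp\|\mathbf w-\bar{\mathbf w}\|\ge\|\nabla\bar F(\mathbf w)\|\ge c\sqrt{pk}.$$

For the other sign, let $G$ be the sum of the loss terms over $[n_0]\setminus(I\cup J)$. Then $G(\mathbf w)\le F(\mathbf w)\le F(\mathbf 0)-cp\le G(\mathbf 0)-cp+o(p)$. Convexity gives $\nabla G(\mathbf 0)^{\mathsf T}\mathbf w\le-cp$, and the same holds for $\bar{\mathbf w}$. As $\|\nabla G(\mathbf 0)\|\le Cp$, we get $\|\mathbf w+\bar{\mathbf w}\|\ge c$. This proves (6) and settles $T=0$.

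**Blocks of steps.** Let $T\ge1$ and $T_*=\min(T,\lfloor\ln p\rfloor)$. Call $\lfloor T/T_*\rfloor$ consecutive steps a *period*. Starting from step 1, form $b_0=\min(T_*,\lceil L\rceil)$ blocks of one period each. Then form blocks of $2,4,8,\dots$ periods for as long as the total does not exceed $T_*$.

Let $a_b$ be the number of periods in block $b$, divided by $T_*$. This block contains $m_b$ queries, with $cpa_b\le m_b\le Cpa_b$. Define

$$d_0=\sqrt\eta,\qquad d_b=\sqrt{a_bd_{b-1}}.$$

The $a_b$ are nondecreasing and $d_0\le a_1$, so $d_{b-1}\le d_b\le a_b\le1$. Also $pd_1^2\ge s$.

The last value of $d_b$ is at least $c\psi_T(k)$. Indeed, $T_*d_{b_0}\ge\eta^{2^{-b_0-1}}$, which suffices when $T<L$. When $T\ge L$, the right side is at least $e^{-1/2}$, and induction gives $d_b\ge a_b/2$ for all $b\ge b_0$. The last block has at least $(T_*-L+1)/4$ periods. The last $d_b$ is therefore at least $(T_*-L+1)/(8T_*)\ge c\psi_T(k)$.

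**Growth of the number of conflicts.** Let $\rho_b$ be the first position at which one of the runs completes block $b$. We show that, for a small constant $\gamma\le1$ and outside negligible events,

$$\text{at least }\gamma^2pd_b^2\text{ conflicts occur by position }\rho_b,\quad\text{for every }b\ge1.\tag{7}$$

First exclude the exceptional events of Lemma 4 for the values $m=\lceil\gamma^2pd_b^2\rceil$, $b\ge1$. Suppose that (7) fails for the first time at $b$. Let $\tau$ be the first position at which both runs have completed block $b-1$, with $\tau=n_0$ if $b=1$.

At position $\rho_b$, the query counts of the two runs differ by less than $\gamma^2pd_b^2\le m_b/2$. Both runs have thus made more than $m_b/2$ queries of block $b$. It follows that $\rho_b-\tau>m_b/2$.

At every position in $(\tau,\rho_b]$, the two classifiers in use satisfy $\delta\ge c\gamma d_{b-1}$. For $b\ge2$, this follows from (7) at $b-1$ and Lemma 4. For $b=1$ it follows from (6), because the first block is either a single step or contains $O(p/\ln p)$ queries.

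By Lemma 2, the conditional probabilities of a conflict at the positions up to $\rho_b$ sum to at least $c_1\gamma pa_bd_{b-1}=c_1\gamma pd_b^2$, where $c_1$ does not depend on $\gamma$. By (F3), outside a negligible event at least half this many conflicts occur. This is a contradiction if $\gamma\le c_1/2$, which proves (7).

At the last block, (7) and Lemma 4 give

$$|S^I\triangle S^J|\ge cp\,\psi_T(k)^2,\qquad \sin\angle(\mathbf w^I,\mathbf w^J)\ge c\,\psi_T(k).$$

The two sets have equal size and the two norms are at least $r$, so the bounds on queries and distance follow.

Finally, every planar projection of $\mathbf x$ has density between $ce^{-\|\mathbf z\|^2}$ and $Ce^{-\|\mathbf z\|^2/3}$. Two linear classifiers therefore disagree with probability of the same order as their angle. ∎

### C. Proof of Theorem 1(a)

The unbarred run is now the unperturbed one, the barred run has at most $k$ reversed answers, and $T\le L$. Put

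$$\Delta_q=\|\mathbf w_q-\bar{\mathbf w}_q\|,\qquad \tau_q=\max(\sigma_q,\bar\sigma_q),\qquad H_q=\big(\min(\sigma_q,\bar\sigma_q),\tau_q\big].$$

Thus $H_q$ is the gap between the two ends of batch $q$, and $H_0=\emptyset$. All estimates below hold on $\Omega$ outside negligible events.

**Step 1: differences between batches.** The observations after $\sigma_{q-1}$ pass the test of $\mathbf w_{q-1}$ independently, each with probability at least $c$. By (F3) and a union bound, every interval in $(\sigma_{q-1},N]$ containing $m$ passing observations has length at most $C(m+s)$. The same holds for the barred run. Since $s\le n_q$, we get $\tau_q\le\tau_{q-1}+C_1n_q$ for an integer constant $C_1$.

Among the $C_1n_q$ positions following the stopping time $\tau_{q-1}$, let $D_q$ be those at which the tests of $\mathbf w_{q-1}$ and $\bar{\mathbf w}_{q-1}$ differ. Lemma 2 and (F4) give $|D_q|\le C(n_q\Delta_{q-1}+s)$. Moreover,

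$$S_q\triangle\bar S_q\subset H_{q-1}\cup D_q\cup H_q,\qquad |H_q|\le C\big(|H_{q-1}|+|D_q|+s\big).\tag{8}$$

The inclusion holds because both runs are in step $q$ between the two gaps.

For the inequality, suppose that $\sigma_q\le\bar\sigma_q$, the other case being symmetric. Then $S_q\setminus\bar S_q\subset H_{q-1}\cup D_q$. The barred run therefore has at most $|H_{q-1}|+|D_q|$ queries of step $q$ left after $\sigma_q$. The part of $H_q$ up to $\bar\sigma_{q-1}$ lies in $H_{q-1}$. The rest is an interval whose passing observations are exactly those remaining queries, and the interval bound applies.

Define

$$U_t=k+\sum_{q=1}^t\big(|H_q|+n_q\Delta_{q-1}+s\big).$$

It follows from (8) that

$$\sum_{q\le t}|S_q\triangle\bar S_q|\le CU_t,\qquad U_t\le C\big(U_{t-1}+n_t\Delta_{t-1}+s\big).\tag{9}$$

**Step 2: scores of points used by only one run.** Fix $t$, and let $S,\bar S$ be the two training sets at that step. Put $A=S\setminus\bar S$ and $B=\bar S\setminus S$. We claim that

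$$\sum_{j\in B}(\mathbf w_t^{\mathsf T}\mathbf x_j)^2+\sum_{j\in A}(\bar{\mathbf w}_t^{\mathsf T}\mathbf x_j)^2\le CU_t.\tag{10}$$

Condition on $S$ and on the observations in $S$. This determines the unbarred run through step $t$. The other observations remain independent. Those before $\sigma_t$ are conditioned to fail the test in use, and those after $\sigma_t$ are unconditioned. Each therefore has density at most $C$ with respect to its original law.

By (F4) and a union bound, every interval $H\subset[N]$ satisfies

$$\sum_{j\in H\setminus S}(\mathbf w_t^{\mathsf T}\mathbf x_j)^2\le C(|H|+s).$$

For $q\le t$, condition also on the stream up to $\tau_{q-1}$. This fixes both tests of step $q$ and preserves the product law of the later observations. Lemma 2 and (F4) give

$$\sum_{j\in D_q\setminus S}(\mathbf w_t^{\mathsf T}\mathbf x_j)^2\le C(n_q\Delta_{q-1}+s).$$

Together with (8), these bounds control the first sum in (10). Exchanging the runs controls the second.

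**Step 3: distance between the fits.** Let $f_j,\bar f_j$ be the loss terms of position $j$ in the two risks, and let $\mathbf v=\mathbf w_t-\bar{\mathbf w}_t$. By item 4 of Lemma 1 and the two optimality conditions,

$$\begin{aligned}
cp\Delta_t^2&\le\mathbf v^{\mathsf T}\sum_{j\in S\cap\bar S}\big(\nabla f_j(\mathbf w_t)-\nabla f_j(\bar{\mathbf w}_t)\big)\\
&=\mathbf v^{\mathsf T}\Big[\sum_{j\in B}\nabla\bar f_j(\bar{\mathbf w}_t)-\sum_{j\in A}\nabla f_j(\mathbf w_t)+\sum_{j\in S\cap\bar S}\nabla(\bar f_j-f_j)(\bar{\mathbf w}_t)\Big]\\
&\le\mathbf v^{\mathsf T}\Big[\sum_{j\in B}\nabla\bar f_j(\mathbf w_t)-\sum_{j\in A}\nabla f_j(\bar{\mathbf w}_t)+\sum_{j\in S\cap\bar S}\nabla(\bar f_j-f_j)(\bar{\mathbf w}_t)\Big].
\end{aligned}$$

The last inequality uses monotonicity of the gradient of each term.

The final bracket has the form $\sum_j\nu_j\mathbf x_j$. Since $|\ell'(z)|\le C(1+|z|)$, (9) and (10) bound the sum of the squared coefficients over $A\cup B$ by $CU_t$. A common position contributes only if its recorded label or its batch differs between the runs. There are at most $CU_t$ such positions, and (2) bounds their coefficients by a constant. Item 2 of Lemma 1 now yields

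$$p\Delta_t^2\le CU_t.\tag{11}$$

This settles $T=0$.

**Step 4: the recursion.** For $T\ge1$, put $\zeta_t=T\sqrt{U_t/p}$. Combine (9) and (11) with $n_t\le Cp/T$ and $s\le\sqrt{kp}/T$. For a constant $K\ge1$, we obtain

$$\zeta_t\le K\max\big(\zeta_{t-1},\sqrt{\zeta_{t-1}}\big),\qquad \zeta_0=T\sqrt\eta\le\eta^{1/4}.$$

Since $\zeta_0^{2^{-t}}\le\exp(-2^{L-t}/4)$, there is a constant $C_2$ such that induction gives

$$\zeta_t\le K^2\zeta_0^{2^{-t}}\le1\qquad\text{for }t\le\min(T,L-C_2).$$

If $T\le L-C_2$, then $\zeta_T\le2K^2\eta^{2^{-T-1}}$. If $L-C_2<T\le L$, then $\zeta_T\le K^{C_2+1}$, while $\eta^{2^{-T-1}}=\exp(-2^{L-T-1})\ge c$. In both cases $U_T\le Cp\,\psi_T(k)^2$, and (9) and (11) complete the proof. ∎

### D. Proofs of Theorem 2 and the Corollaries

Fix a stream on which Lemma 1 and Theorem 1 hold, and write the new observation as $\mathbf x=y\boldsymbol\mu+\mathbf g$. From (4),

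$$\psi_T(k)\ge c/L_k\quad\text{whenever }T>L_k.\tag{12}$$

**Theorem 2, case $\Gamma\to0$.** By (12), we have $T\le L_k$ for large $p$. There are at most $(n+1)^k$ sets $I$ of size at most $k$. Theorem 1(a) and (F5) give

$$\mathbb E_{\mathbf x}\max_{|I|\le k}\big|\mathbf x^{\mathsf T}(\mathbf w^I-\mathbf w^\emptyset)\big|\le C\Gamma.$$

The score $\mathbf x^{\mathsf T}\mathbf w^\emptyset$ has bounded density, because $\|\mathbf w^\emptyset\|\ge r$. If some set $I$ changes its sign, then either its absolute value is at most $\sqrt\Gamma$ or the maximum above exceeds $\sqrt\Gamma$. Hence $\mathbb P_{\mathbf x}(\kappa(\mathbf x)\le k)\le C\sqrt\Gamma\to0$.

**Theorem 2, case $\Gamma\to\infty$.** The fraction of $k$-subsets of $[n_0]$ that meet a given one in more than $k/2$ elements is at most $2^k(k/n_0)^{k/2}$. A greedy choice therefore gives a family of at least $(n_0/4k)^{k/2}\ge p^{k/5}$ subsets of size $k$, with pairwise symmetric differences of size at least $k$.

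By Theorem 1(b), their classifiers are pairwise at distance at least $c\psi_T(k)$. By (F5), the maximum of $\mathbf g^{\mathsf T}\mathbf w^I$ over this family has mean at least $c\Gamma$ and variance at most $R^2$. The same holds for $-\mathbf g$. Since $|\boldsymbol\mu^{\mathsf T}\mathbf w^I|\le R\sqrt u$, with probability $1-O(\Gamma^{-2})$ the family contains one score above $c\Gamma$ and another below $-c\Gamma$. One of them overturns the prediction. ∎

**Corollary 1.** Let $k_*$ be the displayed rate. For fixed $T$, $\Gamma^2=(k/k_*)^{1+2^{-T}}/(T+1)^2$ for large $p$. Apply Theorem 2 with $k=\lceil k_*\omega\rceil$ and $k=\lceil k_*/\omega\rceil$, where $\omega\to\infty$ arbitrarily slowly. ∎

**Corollary 2.** Take $k=1$. For $T\le L_1$ we have $\Gamma^2=p^{-2^{-T}}\ln p/(T+1)^2$. Under the first condition of (i), this is at most $(\ln p)^{-\beta/(1-\beta)}\to0$. Under the second, it is at least $(\ln p)^{\beta/(1+\beta)}/(L_1+1)^2\to\infty$. The range $T>L_1$ is covered by (12).

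For (ii), note that $\sup_{T\le L_1}\psi_T(1)\to0$, whereas $\psi_T(1)\ge c\beta$ when $T\ge(1+\beta)L_1$. Theorem 1 and the comparison between disagreement and angle at the end of Section B give the claim, with the constant for the fraction of queries allowed to depend on the fixed $\beta$. ∎

**Corollary 3.** The recomputed fit minimizes a design risk with the same batches as the original fit. Step 3 of Section C, with $A=B=\emptyset$, bounds its displacement by $C\sqrt{k/p}$, for all $|I|\le k$ and any $T$. The first case of Theorem 2 then applies with $\Gamma$ replaced by $k\sqrt{(\ln p)/p}\to0$. ∎
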